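# One Spectrum Determines an Off-Centre Patch of Weakly Degenerate Kelvin–Voigt Damping up to Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvalues of the string
$$u_{tt}-[u_x+b(x)u_{xt}]_x=0,\qquad x\in(-1,1),\quad t>0,$$
with fixed ends. The damping vanishes outside a proper subinterval $(x_1,x_2)$, on which $b=(x-x_1)^{\alpha_1}(x_2-x)^{\alpha_2}\beta(x)$. Here $\alpha_j\in[0,1)$, and $\beta$ is a measurable function between two positive constants. We find the asymptotics of the eigenvalues outside any sector around the negative real axis. We then prove that the eigenvalues near the imaginary axis, even with finitely many omitted, determine $b$ within this class up to the reflection $x\mapsto-x$. For this we assume that an endpoint $x_j$ with $\alpha_j>0$ is interior to the string and that $\beta$ is $C^2$ near it. If the interval is centred, we also assume $\alpha_1=\alpha_2=0$. No second spectrum or norming constants are needed, and the undamped part may be arbitrarily short. When the damping reaches one end of the string, certain subsequences of density zero already suffice.

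## 1 Introduction

We consider a string with one patch of Kelvin–Voigt material:
$$
\begin{cases}
u_{tt}-[u_x+b(x)u_{xt}]_x=0&\text{in }(-1,1)\times\mathbb R^+,\\
u(-1,t)=u(1,t)=0&\text{for }t>0,\\
u(x,0)=u_0(x),\quad u_t(x,0)=v_0(x)&\text{in }(-1,1).
\end{cases}\tag{1.1}
$$
The patch is $J=(x_1,x_2)$, with $-1\le x_1<x_2\le1$. The undamped parts have lengths $\ell_1=1+x_1$ and $\ell_2=1-x_2$. We use two hypotheses.

**(H1)** $b=0$ outside $J$, and $b(x)=(x-x_1)^{\alpha_1}(x_2-x)^{\alpha_2}\beta(x)$ on $J$, where $\alpha_1,\alpha_2\in[0,1)$ and $\beta$ is measurable with $0<c\le\beta\le C$.

**(H2)** If $\alpha_j>0$, then $\ell_j>0$ and $\beta$ is of class $C^2$ on a neighbourhood of $x_j$ in $\overline J$.

The basic example is $b=x_+^\alpha$, where $x_+=\max(x,0)$ and $b$ is understood to vanish for $x<0$.

Most work on (1.1) concerns energy decay. Chen, Liu and Liu [5] showed that a jump of $b$ at the interface destroys exponential stability. The optimal rate is then $t^{-2}$ ([13], [1]). For $b=x_+^\alpha$ with $\alpha\ge1$ the decay is exponential [14], and Renardy [16] studied the eigenvalues for $\alpha>1$. For $0\le\alpha<1$, Han, Liu and Zhang [9] proved the rate $t^{-(2-\alpha)/(1-\alpha)}$. They pointed out that the eigenvalue asymptotics, available for global damping (see [8]), were unknown in their setting, and for this reason they left the optimality of their rate open. We obtain these asymptotics away from the negative real axis. Our main concern, however, is how much of $b$ the eigenvalues retain.

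Classical inverse theory suggests that one spectrum is too little. A Sturm–Liouville potential requires two spectra (Borg [3]), unless it is even or is already known on at least half of the interval (Hochstadt and Lieberman [10], Gesztesy and Simon [7]). For viscous damping, one spectrum identifies a constant coefficient [4] and has been used to reconstruct an even one ([6]; see also [2]). We refer to [15] for recent work on the identification of a Kelvin–Voigt viscosity. The classical inverse theorems do not apply directly to (1.1). Its eigenvalue equation depends rationally on the spectral parameter, with poles at $-1/b(x)$, and at a degenerate interface these poles fill a half-line.

**Definition 1.1.** Two coefficients $b$ and $\tilde b$ are *isospectral at high frequency* if, for some $R>0$, the corresponding systems (1.1) have the same eigenvalues, with the same algebraic multiplicities, in $\{\operatorname{Re}\lambda\ge-1,\ \operatorname{Im}\lambda\ge R\}$.

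We prove that two such coefficients satisfying (H1) and (H2) coincide up to reflection, provided that $J\ne(-1,1)$ and that $\alpha_1=\alpha_2=0$ if $J$ is centred. So the weakly damped eigenvalues, whose leading asymptotics involve only the interfaces, determine the whole measurable profile of the damping.

The proof has three parts.

1. The eigenvalues near the imaginary axis determine boundary data of the patch by analytic continuation. This is in the spirit of [10] and [7].
2. The jump of these data across the half-line of poles determines $b$ near a degenerate interface. The local singularity is that of a critical layer in hydrodynamic stability [12].
3. Where $b$ is bounded below, a transformation depending on the spectral parameter turns the equation into an undamped string with a measurable density. The transformation is modelled on the dressing method of Zakharov and Shabat [17]. We then apply the local form, due to Langer and Woracek [11], of the Krein–de Branges uniqueness theorem.

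Section 2 contains the preliminaries and the statements. Section 3 treats the asymptotics. Section 4 derives the inverse theorems from two lemmas, which are proved in Sections 5 and 6.

## 2 Main Results and Preliminaries

On $\mathcal H=H_0^1(-1,1)\times L^2(-1,1)$, define
$$
\mathcal A(u,v)=\big(v,(u'+bv')'\big),\qquad
D(\mathcal A)=\{(u,v)\in\mathcal H:\ v\in H_0^1,\ (u'+bv')'\in L^2\}.
$$
This operator generates the contraction semigroup associated with (1.1), see [5]. Objects attached to a second coefficient $\tilde b$ carry a tilde. We write $f\asymp g$ when $f/g$ lies between two positive constants, and we set
$$\rho=\frac1b\ \text{ on }J,\qquad \nu_j=\frac1{2-\alpha_j},\qquad \theta_j=1-\nu_j=\frac{1-\alpha_j}{2-\alpha_j}.$$
By (H1), $\rho\in L^1(J)$ and $\rho\ge c>0$.

Let $\lambda\in\mathbb C_*:=\mathbb C\setminus(-\infty,0]$. For an eigenvector $(u,\lambda u)$, the stress $T=(1+\lambda b)u'$ satisfies $T'=\lambda^2u$. The eigenvalue problem is therefore equivalent to
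$$T''=\sigma T,\qquad \sigma(x,\lambda)=\frac{\lambda^2}{1+\lambda b(x)},\tag{2.1}$$
with $T'(\pm1)=0$. We call $(T,T')$ the *data* of $T$ at a point. Let $\Delta(\lambda)=T'(1)$, where $T$ solves (2.1) with data $(1,0)$ at $-1$. Let $\Phi(\lambda)$ be the matrix taking the data at $x_1$ to the data at $x_2$. Both are holomorphic in $\mathbb C_*$, and $\det\Phi=1$.

**Lemma 2.1.** *The spectrum of $\mathcal A$ in $\mathbb C_*$ consists of the zeros of $\Delta$. Each is an eigenvalue whose algebraic multiplicity is its order as a zero.*

*Proof.* The function $1+\lambda b$ is bounded away from zero. So the resolvent equation is a first-order system for the displacement and the stress, with bounded coefficients and an $L^2$ source. Variation of constants solves it uniquely if $\Delta(\lambda)\ne0$. At a zero of $\Delta$ the eigenspace has dimension one. The Jordan chains are formed from the Taylor coefficients in $\lambda$ of $(u,\lambda u)$, where $u=T'/\lambda^2$. The first $k$ coefficients vanish at $x=1$ exactly when $\Delta$ has a zero of order at least $k$. ∎

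For $\vartheta\in(\pi/2,\pi)$ put $\Sigma=\{|\lambda|>R,\ |\arg\lambda|<\vartheta\}$. We enlarge $R$ whenever necessary.

**Lemma 2.2.** *Let $f$ be bounded and holomorphic in $\Sigma$, and let $p=\pi/(2\vartheta)\in(1/2,1)$. Then $f\equiv0$ in each of the following cases:*

*(i) $f$ vanishes at distinct points $\mu_n\to\infty$ with $\arg\mu_n\to\pi/2$ and $\sum|\mu_n|^{-p}=\infty$;*

*(ii) $f(\lambda)=O(e^{-c\lambda})$ as $\lambda\to+\infty$, for some $c>0$.*

*Proof.* For large $R'$, the function $f(R'+\zeta^{1/p})$ is bounded in $\operatorname{Re}\zeta>0$. In case (i) its zeros violate the Blaschke condition. In case (ii) it decays faster than every exponential on the positive axis, so it vanishes by the Phragmén–Lindelöf principle. ∎

The only result that we take from inverse spectral theory is the following.

**Lemma 2.3** (Langer and Woracek [11]). *Let $r,\tilde r$ be measurable on $(0,\infty)$ and lie between two positive constants. For $\lambda>0$ let $m_r(\lambda)=Z'(0)/Z(0)$, where $Z$ is a nonzero $L^2$ solution of $Z''=\lambda rZ$. Suppose that, for some $c>0$,*
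$$m_r(\lambda)-m_{\tilde r}(\lambda)=O(e^{-c\sqrt\lambda})\qquad(\lambda\to+\infty).$$
*Then $r=\tilde r$ a.e. on some interval $(0,d)$.*

This is the local uniqueness theorem of [11] for the Hamiltonians $\operatorname{diag}(r,1)$ and $\operatorname{diag}(\tilde r,1)$, at the spectral parameter $i\sqrt\lambda$. The common entry $1$ forces the reparametrization allowed there to be the identity.

We can now state the main result.

**Theorem 2.1.** *Let $b$ and $\tilde b$ satisfy (H1) and (H2), each with its own interval and exponents. Assume that $J\ne(-1,1)$, and that either $x_1+x_2\ne0$ or $\alpha_1=\alpha_2=0$. If $b$ and $\tilde b$ are isospectral at high frequency, then*
$$\tilde b(x)=b(x)\ \text{ a.e.}\qquad\text{or}\qquad \tilde b(x)=b(-x)\ \text{ a.e.}$$

The eigenvalues in question are described by the next theorem.

**Theorem 2.2.** *Assume (H1). For each $j$ with $\ell_j>0$ there is a sequence of eigenvalues $\lambda_{j,n}$, $n\ge n_0$, with*
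$$\Big|\lambda_{j,n}-\frac{i\pi n}{\ell_j}\Big|\asymp n^{-\theta_j}.$$
*For every $\vartheta\in(\pi/2,\pi)$, these sequences and their conjugates list, with multiplicity, the whole spectrum in $\{|\arg\lambda|<\vartheta\}$ outside a bounded set. If moreover $b(x)\sim\kappa_j|x-x_j|^{\alpha_j}$ as $x\to x_j$ in $J$, then*
$$
\lambda_{j,n}=\frac{i\pi n}{\ell_j}-\frac{C_j+o(1)}{\ell_j}\Big(\frac{i\pi n}{\ell_j}\Big)^{-\theta_j},\qquad
C_j=\Big(\frac{\nu_j^{2}}{\kappa_j}\Big)^{\nu_j}\frac{\Gamma(1-\nu_j)}{\Gamma(1+\nu_j)}.\tag{2.2}
$$

When (2.2) holds, testing on the eigenvector with $n\approx t^{1/\theta_j}$ gives $\|e^{t\mathcal A}\mathcal A^{-1}\|\ge ct^{-1/\theta_j}$ for large $t$. In particular, the rate of [9] cannot be improved.

In the geometry of [9], far fewer eigenvalues are needed.

**Theorem 2.3.** *Let $b,\tilde b$ satisfy (H1) and (H2), with $x_2=\tilde x_2=1$ and $x_1,\tilde x_1>-1$. Suppose that $\lambda_{1,n}=\tilde\lambda_{1,n}$ for all $n$ in a set $\mathcal N$ such that $\sum_{n\in\mathcal N}n^{-p}=\infty$ for some $p>1/2$. Then $b=\tilde b$ a.e.*

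For example, $\mathcal N$ may be the set of all large primes.

## 3 Asymptotics of the Eigenvalues (Proof of Theorem 2.2)

If $\Phi_{12}\ne0$, every solution of (2.1) satisfies
$$
\begin{pmatrix}-T'(x_1)\\T'(x_2)\end{pmatrix}=\Lambda\begin{pmatrix}T(x_1)\\T(x_2)\end{pmatrix},\qquad
\Lambda=\frac1{\Phi_{12}}\begin{pmatrix}\Phi_{11}&-1\\-1&\Phi_{22}\end{pmatrix}.\tag{3.1}
$$

**Lemma 3.1.** *Assume (H1). For large $R$ we have $\Phi_{12}\ne0$ in $\Sigma$, and there*
$$|\Lambda_{jj}|\asymp|\lambda|^{\nu_j},\qquad \Lambda_{12}=O(e^{-c\sqrt{|\lambda|}}).\tag{3.2}$$
*If $b\sim\kappa_j|x-x_j|^{\alpha_j}$ at $x_j$, then $\Lambda_{jj}=(C_j+o(1))\lambda^{\nu_j}$ as $\lambda\to\infty$ in $\Sigma$.*

*Proof.* For $T,V\in H^1(J)$ set
$$a(T,V)=\int_J(T'V'+\sigma TV)\,dx,\qquad \|T\|_\lambda^2=\int_J(|T'|^2+|\lambda|\rho|T|^2)\,dx.$$
Let $h_j=|\lambda|^{-\nu_j}$. Within distance $h_j$ of $x_j$ we have $|\lambda|\rho\ge ch_j^{-2}$. Hence
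$$\sup_{x\in J,\ |x-x_j|\le h_j}|T(x)|^2\le Ch_j\|T\|_\lambda^2.\tag{3.3}$$
In $\Sigma$ we have $|\lambda+\rho|\ge c(|\lambda|+\rho)$, and so
$$|\sigma-\lambda\rho|=\frac{|\lambda|\rho^2}{|\lambda+\rho|}\le C|\lambda|\rho\min\{1,\rho/|\lambda|\}.$$
Fix $\epsilon\in(0,1)$. We use (3.3) within distance $\epsilon h_j$ of $x_j$, and the factor $\rho/|\lambda|$ elsewhere. This gives
$$\int_J|\sigma-\lambda\rho||T|^2dx\le C\sum_j\big(\epsilon^{1-\alpha_j}+\epsilon^{-\alpha_j}h_j^{2-2\alpha_j}\big)\|T\|_\lambda^2.\tag{3.4}$$
Since $\alpha_j<1$ and $\epsilon$ is arbitrary, the left side is $o(1)\|T\|_\lambda^2$. For large $R$ it follows that
$$|a(T,V)|\le C\|T\|_\lambda\|V\|_\lambda,\qquad |a(T,\overline T)|\ge c\|T\|_\lambda^2.\tag{3.5}$$
A solution of (2.1) satisfies $a(T,V)=[T'V]_{x_1}^{x_2}$. By (3.5), a solution vanishing at both ends of $J$ is zero. Thus $\Phi_{12}\ne0$.

Let $T_j$ be the solution equal to $1$ at $x_j$ and to $0$ at the other end. Let $\chi_j=(1-|x-x_j|/h_j)_+$. Then $\|\chi_j\|_\lambda^2\le C/h_j$ and
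$$\Lambda_{jj}=a(T_j,\overline{T_j})=a(T_j,\chi_j).$$
By (3.3) and (3.5), $|\Lambda_{jj}|\asymp\|T_j\|_\lambda^2\asymp h_j^{-1}$.

Next put $E=\exp(c_0\sqrt{|\lambda|}(x-x_1))$ and $V=ET_1$. Since $\rho\ge c$,
$$\Lambda_{11}=a(E^{-1}V,E\overline V)=a(V,\overline V)+O(c_0)\|V\|_\lambda^2.$$
For small $c_0>0$ we obtain $\|V\|_\lambda^2\le C/h_1$. The bound on $\Lambda_{12}=a(E^{-1}V,\chi_2)$ follows.

For the last assertion, take $j=1$, drop the index, and move $x_1$ to $0$. With $K_\nu$ the modified Bessel function, let
$$M(x)=\frac2{\Gamma(\nu)}\Big(\frac t2\Big)^\nu K_\nu(t),\qquad t=2\nu\sqrt{\lambda/\kappa}\;x^{1/(2\nu)}.$$
Then $M''=\lambda\kappa^{-1}x^{-\alpha}M$, $M(0)=1$ and $M'(0)=-C_1\lambda^\nu$. Also $M$ and $M'$ are exponentially small away from $0$.

Let $V$ now be $M$ times a fixed cutoff equal to $1$ near $0$ and to $0$ near the other end. By scaling, $\|V\|_\lambda^2=O(h^{-1})$. By (3.4) and $\kappa x^\alpha\rho\to1$, replacing $\sigma$ with $\lambda\kappa^{-1}x^{-\alpha}$ in $\Lambda_{11}=a(T_1,V)$ causes an error $o(h^{-1})$. Integration by parts then gives $\Lambda_{11}=-M'(0)+o(h^{-1})$. ∎

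*Proof of Theorem 2.2.* Put $L=\Lambda/\lambda$, $s_j=\sinh\lambda\ell_j$ and $c_j=\cosh\lambda\ell_j$. Then
$$\Delta=(\lambda s_2,\ c_2)\,\Phi\binom{c_1}{\lambda s_1}=\lambda^2\Phi_{12}\big[F_1F_2-L_{12}^2c_1c_2\big],\qquad F_j=s_j+L_{jj}c_j.\tag{3.6}$$
If $\ell_j=0$, then $|F_j|\asymp|\lambda|^{-\theta_j}$. If $\ell_j>0$, then
$$F_j=(1-L_{jj}^2)^{1/2}\sinh(\lambda\ell_j+\operatorname{artanh}L_{jj}).$$
Here $L_{jj}\to0$, and its derivative tends to zero by Cauchy's estimate in a larger sector. So the large zeros of $F_j$ are simple. There is one for each integer $n$ of large modulus, given by
$$\lambda=\frac{i\pi n}{\ell_j}-\frac1{\ell_j}\operatorname{artanh}L_{jj}(\lambda).\tag{3.7}$$

Surround each such zero $\mu$ by a disc of radius $1/|\mu|$. Outside these discs, $|F_1F_2|\ge c|\lambda|^{-2}e^{(\ell_1+\ell_2)|\operatorname{Re}\lambda|}$, which dominates $|L_{12}^2c_1c_2|$. Each component of the union of the discs consists of at most two discs. By Rouché's theorem, the large zeros of $\Delta$ are those of $F_1F_2$, each displaced by $O(1/|n|)$. The theorem now follows from (3.7), Lemma 3.1 and $\Delta(\bar\lambda)=\overline{\Delta(\lambda)}$. ∎

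## 4 Recovery of the Damping (Proofs of Theorems 2.1 and 2.3)

Define
$$N=\frac{\Phi_{21}}{\Phi_{22}}=\Lambda_{11}-\frac{\Lambda_{12}^2}{\Lambda_{22}}.$$
This is the value of $-T'(x_1)/T(x_1)$ for the solutions with $T'(x_2)=0$. By (3.2), $N$ is holomorphic in $\Sigma$ and $|N|\asymp|\lambda|^{\nu_1}$.

We need two lemmas, whose proofs are postponed to the next two sections.

**Lemma 4.1.** *Let $b,\tilde b$ be measurable and lie between two positive constants on $(x_0,x_0+2d)$. For large $\lambda>0$, let $T,\tilde T$ be positive nonincreasing solutions of the corresponding equations (2.1) on this interval, with $T(x_0)=\tilde T(x_0)=1$. Suppose that, for some $c>0$,*
$$T'(x_0)-\tilde T'(x_0)=O(e^{-c\sqrt\lambda}).$$
*Then $b=\tilde b$ a.e. on a right neighbourhood of $x_0$.*

**Lemma 4.2.** *Let $b,\tilde b$ satisfy (H1) and (H2) with the same interval and the same exponents, and let $\alpha_1>0$. Assume one of the following:*

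*(A) $\alpha_2=0$ and $N=\tilde N$ in $\Sigma$;*

*(B) $\alpha_2>0$ and $\Phi=\tilde\Phi$ in $\Sigma$.*

*Then $b=\tilde b$ on a right neighbourhood of $x_1$.*

*Proof of Theorem 2.1.* Let $\omega_1\le\omega_2\le\cdots$ be the imaginary parts of the eigenvalues in Definition 1.1. By Theorem 2.2,
$$\lim_{k\to\infty}\frac{\pi k}{\omega_k}=\ell_1+\ell_2,\qquad \limsup_{k\to\infty}(\omega_{k+1}-\omega_k)=\frac\pi{\max(\ell_1,\ell_2)}.$$
After reflecting either coefficient if necessary, we may thus assume that $J=\tilde J$, $\ell_1\ge\ell_2$ and $\ell_1>0$.

**Step 1: the case $\ell_2=0$.** By (H2), $\alpha_2=\tilde\alpha_2=0$. By (3.6), the large eigenvalues satisfy $N/\lambda=-\tanh\lambda\ell_1$. So the bounded function $(N-\tilde N)/\lambda$ vanishes at the common eigenvalues. Lemma 2.2(i) gives $N=\tilde N$. Comparing growth rates, we get $\alpha_1=\tilde\alpha_1$.

**Step 2: the case $\ell_2>0$.** Put $S=(I+L)^{-1}(I-L)$ and $e_j=e^{-2\lambda\ell_j}$. The matrix $S$ is symmetric and tends to $I$ in $\Sigma$. The bracket in (3.6) equals $\frac14e^{\lambda(\ell_1+\ell_2)}\det(I+L)\,D$, where
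$$D=1-S_{11}e_1-S_{22}e_2+(\det S)e_1e_2.$$
By isospectrality and Theorem 2.2, $q=D/\tilde D$ is holomorphic in $\Sigma$. Outside discs of a small fixed radius around the points $i\pi n/\ell_j$, both $D$ and $\tilde D$ are asymptotic to $(1-e_1)(1-e_2)$. By the maximum principle, $q$ is bounded in $\Sigma$.

The identity $D-q\tilde D=0$ is a linear relation between $1,e_2,e_1,e_1e_2$ with bounded holomorphic coefficients. We apply Lemma 2.2(ii) repeatedly, starting with the largest exponential on the positive axis. It shows that the coefficient of each distinct exponential vanishes. Hence $q=1$ and
$$\operatorname{tr}S=\operatorname{tr}\tilde S,\qquad\det S=\det\tilde S.\tag{4.1}$$
If $\ell_1>\ell_2$, we also get $S_{jj}=\tilde S_{jj}$ for $j=1,2$, and so $S_{12}^2=\tilde S_{12}^2$. For large $\lambda>0$ we have $\Phi_{12}>0$, and therefore $S_{12}=-2L_{12}/\det(I+L)>0$. The same holds for $\tilde S_{12}$. Thus $S=\tilde S$, and $\Phi=\tilde\Phi$ by (3.1).

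**Step 3: the centred case $\ell_1=\ell_2>0$.** Now $\alpha_1=\alpha_2=0$. By (4.1), $\Lambda$ and $\tilde\Lambda$ have the same eigenvalues. Their diagonal entries are positive for $\lambda>0$, so (3.2) gives $\tilde\alpha_1=\tilde\alpha_2=0$.

Consequently $\Phi$ and $\tilde\Phi$ are holomorphic for all $|\lambda|\ge R$, and they are $O(e^{C\sqrt{|\lambda|}})$. A nonzero scalar function with these two properties is the product of an entire function and a function meromorphic at infinity. By Hadamard's theorem, its large zeros determine it up to a factor meromorphic at infinity.

On $J$ we have $\operatorname{Im}\sigma=(\rho-\rho^3|\lambda+\rho|^{-2})\operatorname{Im}\lambda$. Taking the imaginary part of $a(T,\overline T)=0$ shows that the large zeros of $\Phi_{12}$ are real. At such a zero, $\Phi_{11}$ and $\Phi_{22}$ are real with product $1$, so their sum is not zero. These zeros are therefore exactly the large poles of $\operatorname{tr}\Lambda$, with the same orders. It follows that $g=\Phi_{12}/\tilde\Phi_{12}$ is meromorphic at infinity.

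Let $P=\Phi_{11}-\Phi_{22}$. Since $(\operatorname{tr}\Lambda)^2-4\det\Lambda=(P^2+4)/\Phi_{12}^2$, we have
$$(P-g\tilde P)(P+g\tilde P)=4(g^2-1).\tag{4.2}$$
Suppose that $g^2\not\equiv1$. Then neither factor on the left has large zeros, so $P$ and $\tilde P$ grow at most polynomially.

This forces $b$ to be even. Otherwise, let $(-y,y)$, $y>0$, be the smallest centred interval outside which $b(x)=b(-x)$ a.e. Let $\Phi^l$ and $\Phi^c$ be the transfer matrices of $(x_1,-y)$ and $(-y,y)$, and let $\varsigma=\operatorname{diag}(1,-1)$. Then
$$\Phi=\varsigma(\Phi^l)^{-1}\varsigma\,\Phi^c\,\Phi^l,\qquad P=\operatorname{tr}(\varsigma\Phi)=\operatorname{tr}(\varsigma\Phi^c).$$
For the interval $(-y,y)$ this gives $\Lambda^c_{11}-\Lambda^c_{22}=-P\Lambda^c_{12}=O(e^{-c\sqrt\lambda})$. Apply Lemma 4.1 at $-y$ to $b(x)$ and $b(-x)$, using the solutions that vanish at $y$. The conclusion contradicts the minimality of $y$.

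In the same way $\tilde b$ is even. Then $P=\tilde P=0$, which contradicts (4.2). Hence $g^2\equiv1$. Since $g>0$ on the positive axis, we get $g=1$ and $P=\pm\tilde P$. After reflecting $\tilde b$ if necessary, $\Lambda=\tilde\Lambda$ and $\Phi=\tilde\Phi$.

**Step 4: conclusion.** In all cases $N=\tilde N$, and the exponents agree by (3.2). If $\alpha_2>0$, then $\ell_2>0$ and $\Phi=\tilde\Phi$.

Let $x_0\in[x_1,x_2]$ be the largest point such that $b=\tilde b$ a.e. on $(x_1,x_0)$, and suppose that $x_0<x_2$. If $\alpha_1>0$, then $x_0>x_1$ by Lemma 4.2. So in every case both coefficients are bounded below on a right neighbourhood of $x_0$.

For large $\lambda>0$, take the two solutions with data $(1,0)$ at $x_2$. They are positive and nonincreasing on $J$. Their data are proportional at $x_1$ because $N=\tilde N$, and hence also at $x_0$. After normalizing them, Lemma 4.1 contradicts the choice of $x_0$. Thus $x_0=x_2$. ∎

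*Proof of Theorem 2.3.* Since $\lambda_{1,n}/n\to i\pi/\ell_1$, we have $\ell_1=\tilde\ell_1$. We may decrease $p$ so that $p\in(1/2,1)$, and we take $\vartheta=\pi/(2p)$. Step 1 applies with the eigenvalues indexed by $\mathcal N$, and Step 4 is unchanged. ∎

## 5 Reduction to an Undamped String (Proof of Lemma 4.1)

Write (2.1) as
$$\binom T{T'}'=(\mathsf e+\sigma_\rho\mathsf f)\binom T{T'},\qquad
\mathsf e=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad \mathsf f=\begin{pmatrix}0&0\\1&0\end{pmatrix},\quad
\sigma_\rho=\frac{\lambda^2\rho}{\lambda+\rho}.$$
Fix $R\ge4\max(\|\rho\|_\infty,\|\tilde\rho\|_\infty)$. Let $\mathcal K$ be the Banach space of series
$$K(\lambda)=\sum_{k\ge0}K_k\lambda^{-k},\qquad\|K\|=\sum_{k\ge0}|K_k|R^{-k}<\infty,$$
whose coefficients are real $2\times2$ matrices with $(K_0)_{12}=0$. For $K$ near $I$ and a number $\rho\in[0,R/2]$, define
$$\tau=\tau(K)=\frac{(K_0)_{11}}{(K_0)_{22}},\qquad
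\mathcal F(K,\rho)=(\mathsf e+\sigma_\rho\mathsf f)K-K(\tau^{-1}\mathsf e+\lambda\rho\tau\,\mathsf f).$$

We check that $\mathcal F(K,\rho)\in\mathcal K$. Since $\sigma_\rho=\lambda\rho\sum_{k\ge0}(-\rho/\lambda)^k$, the series for $\mathcal F$ converges absolutely at $|\lambda|=R$, and its highest possible power is $\lambda^1$. The coefficient of that power is
$$\rho(\mathsf fK_0-\tau K_0\mathsf f)=\rho\big((K_0)_{11}-\tau(K_0)_{22}\big)\mathsf f=0.$$
The $(1,2)$ entry of $\mathcal F$ is $K_{22}-\tau^{-1}K_{11}$, whose constant term is zero. So $\mathcal F$ takes values in $\mathcal K$. It is Lipschitz in $(K,\rho)$ for $K$ in a small ball around $I$.

After decreasing $d$, Picard iteration gives a Lipschitz solution, staying in this ball, of
$$\frac{dK}{dx}=\mathcal F(K,\rho(x)),\qquad K(x_0)=I,\qquad x_0\le x\le x_0+d.$$
Only measurability of $\rho(x)$ is needed here. Introduce a bi-Lipschitz change of variable and a density by
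$$y(x)=\int_{x_0}^x\frac{dx'}{\tau},\qquad r(y(x))=\rho(x)\tau^2.\tag{5.1}$$
Neither depends on $\lambda$. For $\lambda\ge R$, the vector $\mathbf Z=K^{-1}(T,T')^{\mathsf T}$ satisfies
$$\frac{d\mathbf Z}{dx}=(\tau^{-1}\mathsf e+\lambda\rho\tau\mathsf f)\mathbf Z,\qquad\text{that is,}\qquad \frac{d\mathbf Z}{dy}=(\mathsf e+\lambda r\mathsf f)\mathbf Z.$$
Thus $\mathbf Z=(Z,Z_y)^{\mathsf T}$, where $Z_{yy}=\lambda rZ$, $Z(0)=1$ and $Z_y(0)=T'(x_0)$.

We have $0<T\le1$ and $T''\ge c\lambda T$ on $(x_0,x_0+2d)$. The maximum principle gives $T(x_0+d/2)=O(e^{-c'\sqrt\lambda})$. By monotonicity and convexity, the data of $T$ at $x_0+d$ obey the same bound. Since $K^{-1}$ is bounded uniformly in $\lambda\ge R$, so do the data of $Z$ at $y(x_0+d)$.

Extend $r$ by $1$ to the half-line. The $L^2$ solution with value $1$ at $0$ has data of size $O(\sqrt\lambda)$ everywhere. Evaluating its Wronskian with $Z$ at $0$ and at $y(x_0+d)$, we find
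$$m_r(\lambda)-T'(x_0)=O(\sqrt\lambda\,e^{-c'\sqrt\lambda}).$$
The same construction applies to $\tilde b$. By Lemma 2.3, $r=\tilde r$ a.e. near $y=0$.

It remains to recover $b$ from $r$. As a function of $y$, $K$ solves
$$\frac{dK}{dy}=\tau(K)\,\mathcal F\Big(K,\frac{r(y)}{\tau(K)^2}\Big),\qquad K|_{y=0}=I.$$
This equation involves only $r$, and its right side is Lipschitz in $K$ near $I$. Hence $K=\tilde K$ as functions of small $y$. By (5.1), $dx/dy=\tau$ and $b=\tau^2/r$. Therefore $x(y)=\tilde x(y)$, and $b=\tilde b$ a.e. near $x_0$. ∎

## 6 Passage through a Degenerate Interface (Proof of Lemma 4.2)

In this section we use the parameter $z=-1/\lambda$, so that
$$\sigma=\frac1{z(z-b)}.$$
We shall let the parameter approach a small positive value $z$ from the upper half-plane.

Consider an endpoint with exponent $\alpha>0$, and use the distance to it as the coordinate $x$. Then $b=x^\alpha\beta_0$ with $\beta_0\in C^2$ positive, and $b'=x^{\alpha-1}(\alpha\beta_0+x\beta_0')$. So $b$ has an increasing inverse $X(s)$ for small $s\ge0$. Its derivative
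$$w=X'=\frac{X^{1-\alpha}}{\alpha\beta_0(X)+X\beta_0'(X)}$$
is Hölder continuous, vanishes at $0$, and is positive for $s>0$. We write $w_j$ for this function at $x_j$. The index $j$ takes the value $1$ in case (A), and the values $1,2$ in case (B).

For a small $z_0>0$, to be chosen in Step 5, set
$$\varepsilon=\max_j\sup_{[0,32z_0]}\max(w_j,\tilde w_j),\qquad \delta=\max_j\sup_{[0,z_0]}|w_j-\tilde w_j|.$$
Then $\delta\le\varepsilon$, and $\varepsilon\to0$ as $z_0\to0$. All constants below are independent of $z_0$. We shall prove that $\delta\le C\varepsilon\delta$.

By (H1), for small $z$ the only singularities of $\sigma$ in $J$ are the *critical points* $X_j(z)$. In Steps 1 and 2 we work at one endpoint, in the distance coordinate, and omit $j$.

**Step 1: the regular solution.** Let $0<z\le2z_0$. On $[0,16z]$ consider the equation
$$g(s)=1-\frac1z\int_z^swH\,ds',\qquad H(s)=\frac1{s-z}\int_z^swg\,ds'.\tag{6.1}$$
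The linear operator acting on $g$ has norm $O(\varepsilon^2)$ in the space of continuous functions. So there is a unique solution, which depends continuously on $z$, and
$$g=1+O(\varepsilon^2),\qquad H=O(\varepsilon).$$
Define $Y(X(s))=(s-z)H(s)$. Then $Y'(X(s))=g(s)$, and $Y$ is a real $C^{1,1}$ solution of $Y''=\sigma Y$ with data $(0,1)$ at $X(z)$.

We compare two parameters $z$ and $\hat z$. The Wronskian $Y\hat Y'-Y'\hat Y$ equals $-(z-\hat z)\hat H(z)$ at $X(z)$. Its derivative in $x$ is
$$(\hat\sigma-\sigma)Y\hat Y=(z-\hat z)\frac{z+\hat z-b}{z\hat z}H\hat H.$$
Dividing by $z-\hat z$ and letting $\hat z\to z$, we obtain
$$\partial_z\Big(\frac Y{Y'}\Big)(X(s))=-\frac1{g(s)^2}\Big(w(z)+\int_s^z\frac{2z-s'}{z^2}H^2w\,ds'\Big)=O(\varepsilon).\tag{6.2}$$
Set
$$\xi(z)=-\frac{Y(0)}{Y'(0)}=\frac{zH(0)}{g(0)},\qquad\gamma(z)=w(z)g(0)^2.$$
Then $\xi(0+)=0$ and $0<\gamma\le2\varepsilon$.

On $[0,z]$, equation (6.1) involves only the values of $w$ on $[0,z]$. For $z\le z_0$, subtracting the equations for $b$ and $\tilde b$ therefore gives $|g-\tilde g|\le C\varepsilon\delta$ and $|H-\tilde H|\le C\delta$ on $[0,z]$. With (6.2) at $s=0$, this yields
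$$|\xi'-\tilde\xi'|\le C\delta,\qquad|w-\tilde w|\le|\gamma-\tilde\gamma|+C\varepsilon\delta\qquad\text{on }(0,z_0].\tag{6.3}$$

**Step 2: boundary values.** Take the parameter $\zeta=z+i\eta$, with $0<\eta\le z$. For a solution $T$, put $G(s)=T'(X(s))$ and $T_c=T(X(z))$. On $[0,8z]$ the differential equation is equivalent to
$$T(X(s))=T_c+\int_z^swG\,ds',\qquad G=G(8z)+T_ck_\zeta+\mathcal V_\zeta G,\tag{6.4}$$
where
$$k_\zeta(s)=\int_{8z}^s\frac{w(s')\,ds'}{\zeta(\zeta-s')},\qquad
\mathcal V_\zeta G(s)=\int_{8z}^s\frac{w(s')}{\zeta(\zeta-s')}\Big(\int_z^{s'}wG\Big)ds'.$$

Give $L^2(0,8z)$ the measure $ds/z$. The inner integral is at most $\varepsilon\sqrt{z|s'-z|}\,\|G\|_{L^2}$. So $\mathcal V_\zeta:L^2\to L^\infty$ has norm $O(\varepsilon^2)$, and it converges in norm as $\eta\to0$ by dominated convergence. Writing $w(s')=w(z)+(w(s')-w(z))$ and using Hölder continuity, we see that $k_\zeta(s)$ converges for $s\ne z$, with
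$$|k_\zeta(s)|\le Cz^{-1}\big(1+\big|\log|1-s/z|\big|\big).$$
Hence, for fixed $T_c$ and $G(8z)$, the solution $T$ converges uniformly as $\eta\to0$, and $T'$ converges away from the critical point. We call the limits *limit solutions*. Their derivatives have at most a logarithmic singularity, and
$$|T'(0)|\le C\big(|T'(X(8z))|+|T_c|/z\big).\tag{6.5}$$

The function $Y$ satisfies (6.4) with $\eta=0$ and $T_c=0$, so it is a limit solution. Wronskians remain constant in the limit. Letting $s\to z$ gives
$$TY'-T'Y=T_c.\tag{6.6}$$
In particular, the limit solutions contain a pair with nonzero Wronskian, and the transfer matrix across $[0,X(8z)]$ converges.

Finally, define the *flux* of $T$ as $\operatorname{Im}(\overline TT')$. Its derivative is $(\operatorname{Im}\sigma)|T|^2$, and
$$\int_0^{8z}\operatorname{Im}\frac1{\zeta(\zeta-s)}\,|T(X(s))|^2w(s)\,ds\longrightarrow-\frac\pi zw(z)|T_c|^2.\tag{6.7}$$

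**Step 3: two distinguished solutions.** We return to the original coordinate on $J$. Limit solutions extend to all of $J$. By (6.7), their flux is constant except for a drop of $\pi w_j|T_c|^2/z$ at each critical point, from left to right.

From now on $\Phi$ denotes the limiting transfer matrix. The hypotheses of the lemma, written in case (A) as $\Phi_{21}\tilde\Phi_{22}=\tilde\Phi_{21}\Phi_{22}$, extend analytically to $\mathbb C_*$. They therefore hold for the limiting matrices.

Let $\varphi$ be the limit solution with data $(-\xi_1,1)$ at $x_1$. It is a multiple of the regular solution at $x_1$. Let $\psi$ be the limit solution whose data at $x_2$ are $(1,0)$ in case (A) and $(\xi_2,1)$ in case (B). In case (B) it is a multiple of the regular solution at $x_2$. Put
$$W=\psi\varphi'-\psi'\varphi,\qquad m_1=\psi'(x_1),\qquad m_2=\varphi'(x_2).$$
Both solutions are real in the middle of $J$, so $W$ is real.

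By (6.6) and (6.7), the flux of $\psi$ at $x_1$ is $\pi\gamma_1W^2/z$. Since $\psi(x_1)=W-\xi_1m_1$, this flux also equals $W\operatorname{Im}m_1$. In case (B), the flux of $\varphi$ at $x_2$ is likewise $-\pi\gamma_2W^2/z=-W\operatorname{Im}m_2$. Thus
$$\operatorname{Im}m_j=\pi\gamma_jW/z\qquad\text{if }W\ne0.\tag{6.8}$$

Let $\mathcal Z=\{0\}\cup\{z\in(0,2z_0]:W(z)=0\}$ and $D_j=\tilde\xi_j-\xi_j$. We claim that
$$\mathcal Z=\tilde{\mathcal Z},\qquad D_j=0\ \text{ on }\mathcal Z.\tag{6.9}$$

In case (A), the data of $\psi$ and $\tilde\psi$ at $x_1$ are proportional. Their flux vanishes exactly when $W=0$, and then the data are proportional to $(-\xi_1,1)$. The same holds for $\tilde b$, which proves the claim.

In case (B), a limit solution has equal fluxes at $x_1$ and $x_2$ exactly when it vanishes at both critical points. By (6.6), this means that it is a multiple of both $\varphi$ and $\psi$. A nonzero solution of this kind exists exactly when $W=0$, and its data at the two ends then determine $\xi_1$ and $\xi_2$. The equality of the fluxes and these data depend only on $\Phi$. This proves (6.9).

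**Step 4: a lower bound for the Wronskian.** Let $d(z)=\operatorname{dist}(z,\mathcal Z)\le z$. We show that the positive points of $\mathcal Z\cap[0,z_0]$ are isolated and that
$$d(z)\,|m_j(z)|\le C|W(z)|,\qquad 0<z\le z_0.\tag{6.10}$$
By symmetry it suffices to treat $j=1$. Fix $t\in(0,z_0]$ and let $z$ vary in $[t/2,2t]$. Put $y_1=x_1+X_1(8t)$. Put $y_2=x_2$ in case (A), and $y_2=x_2-X_2(8t)$ in case (B). On $(y_1,y_2)$ we have $b\ge4z$. With a dot denoting $\partial_z$,
$$\frac cz\le-\sigma\le\frac{4\rho}{3z},\qquad \dot\sigma=\frac{|\sigma|}z\,\frac{b-2z}{b-z}\ge\frac{2|\sigma|}{3z}.$$

Let $f=\psi$ in case (A), and $f=\psi/\psi'(y_2)$ in case (B). On $[y_1,y_2]$ this function is real, and by (6.2) it is $C^1$ in $z$. For small $z_0$, Sturm's comparison theorem shows that $f'$ has a zero in this interval. Since $\rho\in L^1$, the Cauchy–Schwarz inequality gives
$$\sup_{[y_1,y_2]}|f'|^2\le\int_{y_1}^{y_2}|\sigma|\,dx\int_{y_1}^{y_2}|\sigma|f^2dx\le C\mathcal I,\qquad \mathcal I:=\int_{y_1}^{y_2}\dot\sigma f^2dx.$$

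The function $Q=\dot ff'-f\dot f'$ satisfies $Q'=-\dot\sigma f^2$. In case (A), $Q(y_2)=0$. In case (B), (6.2) and $f'(y_2)=1$ give $|Q(y_2)|\le C\varepsilon\le C'\varepsilon\mathcal I$. In both cases
$$Q(y_1)\ge\mathcal I/2\ge cf'(y_1)^2.$$
Now consider
$$\Theta(z)=\Big(\frac\psi{\psi'}-\frac\varphi{\varphi'}\Big)(y_1)=\frac W{\psi'(y_1)\varphi'(y_1)}.$$
Since $\partial_z(f/f')=Q/f'^2$, another use of (6.2) shows that $\dot\Theta\ge c_*>0$ wherever $\Theta$ is finite. Also $\varphi'(y_1)=1+O(\varepsilon^2)$, so $\Theta$ and $W$ have the same zeros. These zeros are therefore isolated.

Suppose that $|\Theta(t)|<c_*t/2$. Moving from $t$ in the direction in which $|\Theta|$ decreases, we meet no pole, and we reach a zero within distance $|\Theta(t)|/c_*$. So in all cases $|\Theta(t)|\ge c_*d(t)/2$. At $z=t$ this says that $d\,|\psi'(y_1)|\le C|W|$. By (6.6), the value of $\psi$ at the first critical point is $O(|W|)$. Now (6.10) follows from (6.5) and $d\le z$.

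**Step 5: conclusion.** The function $W$ does not depend on $z_0$. If its zeros accumulate at $0$, we take for $z_0$ a sufficiently small zero. Otherwise we take $z_0$ so small that $\mathcal Z=\{0\}$. In both cases every $z\le z_0$ has a nearest point of $\mathcal Z$ in $[0,z_0]$. By (6.3) and (6.9),
$$|D_j(z)|\le C\delta\,d(z).\tag{6.11}$$
Let $z\in(0,z_0]\setminus\mathcal Z$. We claim that
$$|\gamma_j-\tilde\gamma_j|\le C\varepsilon\delta.\tag{6.12}$$

In case (A), the data of $\tilde\psi$ at $x_1$ are $\mu$ times those of $\psi$, for some $\mu\ne0$. Comparing Wronskians and fluxes gives
$$\tilde W=\mu(W+D_1m_1),\qquad\tilde\gamma_1\tilde W^2=|\mu|^2\gamma_1W^2.$$
By (6.10) and (6.11), $\gamma_1/\tilde\gamma_1=|1+D_1m_1/W|^2=1+O(\delta)$. This proves (6.12).

In case (B), direct computation gives
$$m_1=\Phi_{11}-\Phi_{21}\xi_2,\qquad m_2=\Phi_{22}-\Phi_{21}\xi_1,$$
$$W=\Phi_{11}\xi_1+\Phi_{22}\xi_2-\Phi_{12}-\Phi_{21}\xi_1\xi_2,\qquad m_1m_2=1-\Phi_{21}W.$$
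Since $\Phi=\tilde\Phi$, it follows that
$$\tilde W=W+D_1\tilde m_1+D_2m_2,\qquad\tilde m_1=m_1-\Phi_{21}D_2.\tag{6.13}$$
By (6.11) and (6.10) for both strings, the first identity gives $|\tilde W-W|\le C\delta(|W|+|\tilde W|)$. Hence $\tilde W=(1+O(\delta))W$.

From $m_1m_2=1-\Phi_{21}W$ and (6.8) we get
$$\operatorname{Im}\Phi_{21}=-\frac\pi z\big(\gamma_1\operatorname{Re}m_2+\gamma_2\operatorname{Re}m_1\big).$$
The imaginary part of the second identity in (6.13) therefore reads
$$\tilde\gamma_1\tilde W-\gamma_1W=D_2\big(\gamma_1\operatorname{Re}m_2+\gamma_2\operatorname{Re}m_1\big)=O(\varepsilon\delta|W|).$$
Dividing by $W$ gives (6.12) for $j=1$. The case $j=2$ is symmetric.

By (6.3) and (6.12), $|w_j-\tilde w_j|\le C\varepsilon\delta$ on a dense subset of $[0,z_0]$. Continuity gives $\delta\le C\varepsilon\delta$, so $\delta=0$ once $z_0$ is small. Thus $X_1=\tilde X_1$ on $[0,z_0]$, which means that $b=\tilde b$ near $x_1$. ∎

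## 7 Conclusion

Within the class defined by (H1) and (H2), the eigenvalues near the imaginary axis determine the damping in the following cases.

| Damped interval | Exponents | Eigenvalues used | What is determined |
|---|---|---|---|
| $(x_1,1)$ with $x_1>-1$ | $\alpha_1\in[0,1)$, $\alpha_2=0$ | $\lambda_{1,n}$ for $n\in\mathcal N$, where $\sum_{\mathcal N}n^{-p}=\infty$ for some $p>\frac12$ | $b$, among dampings of this form |
| interior, off-centre | $\alpha_1,\alpha_2\in[0,1)$ | all but finitely many | $b$ up to reflection |
| interior, centred | $\alpha_1=\alpha_2=0$ | all but finitely many | $b$ up to reflection |

Three questions remain open. For a centred patch with a degenerate interface, our argument gives only the trace and determinant of $\Lambda$, which is less than Lemma 4.2 requires. For $\alpha_j\ge1$, the function $w$ no longer tends to zero at the interface, and the contraction argument of Section 6 fails. Finally, we have not described the eigenvalues whose arguments tend to $\pm\pi$; the inverse theorems do not use them.

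## References

[1] M. Alves, J. Muñoz Rivera, M. Sepúlveda, O. Vera Villagrán and M. Zegarra Garay, The asymptotic behavior of the linear transmission problem in viscoelasticity, *Math. Nachr.* 287 (2014).

[2] G. Bao, X. Xu and J. Zhai, An inverse spectral problem for a damped wave operator, arXiv:2008.04523.

[3] G. Borg, Eine Umkehrung der Sturm–Liouvilleschen Eigenwertaufgabe, *Acta Math.* 78 (1946).

[4] D. Borisov and P. Freitas, Eigenvalue asymptotics, inverse problems and a trace formula for the linear damped wave equation, *J. Differential Equations* 247 (2009).

[5] S. Chen, K. Liu and Z. Liu, Spectrum and stability for elastic systems with global or local Kelvin–Voigt damping, *SIAM J. Appl. Math.* 59 (1998).

[6] S. J. Cox and M. Embree, Reconstructing an even damping from a single spectrum, *Inverse Problems* 27 (2011).

[7] F. Gesztesy and B. Simon, Inverse spectral analysis with partial information on the potential, II. The case of discrete spectrum, *Trans. Amer. Math. Soc.* 352 (2000).

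[8] B.-Z. Guo, J.-M. Wang and G.-D. Zhang, Spectral analysis of a wave equation with Kelvin–Voigt damping, *Z. Angew. Math. Mech.* 90 (2010).

[9] Z.-J. Han, Z. Liu and Q. Zhang, Sharp stability of a string with local degenerate Kelvin–Voigt damping, *Z. Angew. Math. Mech.* 102 (2022); arXiv:2111.09500.

[10] H. Hochstadt and B. Lieberman, An inverse Sturm–Liouville problem with mixed given data, *SIAM J. Appl. Math.* 34 (1978).

[11] M. Langer and H. Woracek, A local inverse spectral theorem for Hamiltonian systems, *Inverse Problems* 27 (2011), 055002.

[12] C. C. Lin, *The Theory of Hydrodynamic Stability*, Cambridge University Press, 1955.

[13] Z. Liu and B. Rao, Characterization of polynomial decay rate for the solution of linear evolution equation, *Z. Angew. Math. Phys.* 56 (2005).

[14] Z. Liu and Q. Zhang, Stability of a string with local Kelvin–Voigt damping and nonsmooth coefficient at interface, *SIAM J. Control Optim.* 54 (2016).

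[15] D. Qiu, S.-R. Fu and X. Xu, Determination of a spatially varying viscosity coefficient in the Kelvin–Voigt equation, arXiv:2612.04088.

[16] M. Renardy, On localized Kelvin–Voigt damping, *Z. Angew. Math. Mech.* 84 (2004).

[17] V. E. Zakharov and A. B. Shabat, Integration of nonlinear equations of mathematical physics by the method of inverse scattering. II, *Funct. Anal. Appl.* 13 (1979).
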